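# One Supporting Hyperplane: Proving the Convergence Rate of Tensor Network Structure Search in Fewer Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is a standard tool for tensor network structure search (TN-SS). Its theoretical basis is a theorem of Li et al. (2023): a suitable neighborhood of the current structure contains a point that shrinks the optimality gap by a factor $1-\theta$, up to an additive term $7K/8$, where $K$ is the number of TN-ranks. The existing proof goes through five lemmas and a geometric construction inside sub-level sets. We replace it by *one chain of four inequalities*, obtained by evaluating a single supporting hyperplane at three lattice points. The argument uses only convexity and Lipschitz continuity. It also lowers the additive term from $7K/8$ to $\sqrt K/2$, which is optimal for convex $1$-Lipschitz objectives.

## 1. Introduction

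Choosing the ranks and the topology of a tensor network (TN) is a discrete optimization problem with an expensive objective. The algorithms TNLS (Li et al., 2022) and TnALE (Li et al., 2023) approach it by moving repeatedly to a better structure in a small neighborhood. Such a scheme can work only if small neighborhoods contain good points.

The main theorem of Li et al. (2023, Theorem 4.5) guarantees such points under discrete convexity assumptions. Its proof develops a calculus of strongly convex and smooth functions on the lattice, places a ball in a sub-level set and a cube in the ball, and intersects the cube with the neighborhood. Three rounding terms are then estimated separately.

We show that the calculus and the geometry can be omitted, and that one rounding term is enough. This note makes two contributions:

- We give a self-contained proof of the theorem in a few lines, under weaker hypotheses and for the smallest radius that the theorem allows (Theorem 3.1).
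- We show that the same lines give the best possible additive term under those hypotheses (Prop. 3.5).

### 1.1. Related Works

**Convergence analysis for TN-SS.** The closest work is Li et al. (2023), and we know of no other proof of their theorem. We keep their idea of rounding a convex combination of the current point and the minimizer. The first of our four inequalities is the case $\alpha=0$ of their Lemma 4.6, which we derive directly. Their use of sub-level sets goes back to Golovin et al. (2019), who analyze random search in the continuous domain. The later convergence result of Wang et al. (2026) concerns critical points of a different, continuously parameterized method.

**Subgradients and discrete convexity.** Subgradients of lattice functions are a standard tool (Murota & Tamura, 2022), and exact guarantees for neighborhood search are known under other notions of discrete convexity (Moriguchi et al., 2017). In the continuous domain, it is a textbook argument to bound a subgradient by the Lipschitz constant through a test in a well-chosen direction (Shalev-Shwartz, 2012, Lemma 2.6). We borrow that argument. It carries over to the lattice because the direction needed here is an integer vector.

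## 2. Preliminaries

This section fixes the notation and states the result to be proved.

### 2.1. Notations

We write $\mathbb Z_+$ and $\mathbb Z_{\ge0}$ for the positive and the non-negative integers, $\mathbf e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Neighborhoods are the sets
$$B_\infty(\mathbf x,r)=\{\mathbf y\in\mathbb Z_+^K:\|\mathbf y-\mathbf x\|_\infty\le r\}.$$

### 2.2. TN-SS and Its Convergence Rate

Li et al. (2023) model TN-SS as
$$\min_{\mathbf x\in\mathbb Z_+^K,\;p\in\mathbb P} f_p(\mathbf x):=f(p(\mathbf x)),\qquad f:\mathbb Z_{\ge0}^L\to\mathbb R_+ .\tag{1}$$
The vector $\mathbf x$ lists the TN-ranks. The map $p$ encodes the graph: it copies the entries of $\mathbf x$ into $K$ distinct coordinates out of $L$ and fills the others with zeros. In particular, $f_p$ is defined on all of $\mathbb Z_{\ge0}^K$.

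The following definitions are theirs. In both, $h$ is a real function on $\mathbb Z_{\ge0}^n$, and the inequalities are required for all $\mathbf u,\mathbf v\in\mathbb Z_{\ge0}^n$.

**Definition 2.1 (finite gradient and convexity).** The vector $\Delta h(\mathbf u)$ has entries $h(\mathbf u+\mathbf e_i)-h(\mathbf u)$. For $\alpha\ge0$, the function $h$ is *$\alpha$-strongly convex* if
$$h(\mathbf v)\ge h(\mathbf u)+\left\langle\Delta h(\mathbf u)-\tfrac\alpha2\mathbf 1,\mathbf v-\mathbf u\right\rangle+\tfrac\alpha2\|\mathbf v-\mathbf u\|^2.\tag{2}$$
It is *convex* if (2) holds with $\alpha=0$.

**Definition 2.2 (smoothness).** The function $h$ is *$\beta$-Lipschitz* if $|h(\mathbf u)-h(\mathbf v)|\le\beta\|\mathbf u-\mathbf v\|$. It is *$(\beta_1,\beta_2)$-smooth* if it is $\beta_1$-Lipschitz and $\frac{\beta_2}2\|\cdot\|^2-h$ is convex.

**Assumption 2.3.** The objective $f$ is $\alpha$-strongly convex and $(\beta_1,\beta_2)$-smooth. The minimizer $(p^*,\mathbf x^*)$ of (1) obeys $\|\Delta f_{p^*}(\mathbf x^*)-\frac{\beta_2}2\mathbf 1\|\le\gamma$, and $0\le\gamma<\alpha\le\beta_1\le\beta_2\le1$.

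**Theorem 2.4 (convergence rate; Li et al., 2023, Theorem 4.5).** *Under Assumption 2.3, let $\theta\in[0,1]$, and let $\mathbf x\in\mathbb Z_+^K$ satisfy $\|\mathbf x-\mathbf x^*\|_\infty\le c$. For every $r\ge\theta c+\frac12$, some $\mathbf y\in B_\infty(\mathbf x,r)$ satisfies*
$$f_{p^*}(\mathbf y)-f_{p^*}(\mathbf x^*)\le(1-\theta)\big(f_{p^*}(\mathbf x)-f_{p^*}(\mathbf x^*)\big)+\tfrac78K.\tag{3}$$

The original wording asks only for *some* radius $r\ge\theta c+\frac12$, which a ball large enough to contain $\mathbf x^*$ would provide. We have stated the stronger form, which is the one the original proof addresses.

## 3. Theoretical Results

We first state a descent inequality that contains Theorem 2.4, and then show that its additive term is tight. All proofs are in Appendix A. The complete proof of Theorem 2.4 is Appendix A.1.

### 3.1. Analysis of Descent Steps

**Theorem 3.1 (descent by rounding).** *Let $h:\mathbb Z_{\ge0}^K\to\mathbb R$ be convex and $\beta$-Lipschitz. Given $\mathbf x,\mathbf z\in\mathbb Z_+^K$ and $\theta\in[0,1]$, obtain $\mathbf y$ by rounding each entry of $\mathbf q=(1-\theta)\mathbf x+\theta\mathbf z$ to a nearest integer. Then $\mathbf y\in B_\infty(\mathbf x,\theta\|\mathbf x-\mathbf z\|_\infty+\frac12)$ and*
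$$h(\mathbf y)\le(1-\theta)h(\mathbf x)+\theta h(\mathbf z)+\tfrac\beta2\sqrt K.\tag{4}$$
*In particular, Theorem 2.4 holds with $\frac{\beta_1}2\sqrt K$ in place of $\frac78K$.*

The intuition is as follows. The hyperplane that supports $h$ at $\mathbf y$ lies below $h$ at $\mathbf x$ and $\mathbf z$, so at $\mathbf q$ it lies below the chord. It also lies below $h$ at the lattice points $\mathbf y+\{\pm1\}^K$, so it changes by at most $\beta\sqrt K$ per unit of $\ell_\infty$-distance. Rounding covers at most half a unit.

**Remark 3.2 (where the proof becomes simpler).** The original proof rests on Lemmas B.3, B.5, B.6, B.8 and B.9 of Li et al. (2023). Three observations shorten it.

1. *The rounded point is itself a witness.* A region of good points matters when a random sample has to hit it, but an existence statement needs only one point. This removes the sub-level cube (B.8) and the two lemmas behind it (B.3, B.5), along with every use of $\beta_2$ and $\gamma$.
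2. *The $\alpha$-terms can be dropped at the start.* Their sum in (2) is non-negative for integer displacements. The original proof carries them to the fractional displacement $\mathbf q-\mathbf y$, where the sum can be negative, and pays $3\alpha K/8$ for them.
3. *The hyperplane bounds its own slope.* One more evaluation replaces the entrywise gradient bound (B.6), and improves the remaining term from $\beta_1K/2$ to $\beta_1\sqrt K/2$.

**Remark 3.3 (why the weaker hypotheses matter).** Read literally on the unbounded lattice, Assumption 2.3 cannot be met. Taking $\mathbf u=\mathbf 0$ and $\mathbf v=t\mathbf e_1$ in (2) gives
$$\beta_1t\ge t\,\Delta f(\mathbf 0)_1+\tfrac\alpha2t(t-1),$$
which fails for large $t$ because $\alpha>0$. The continuous version of this conflict is well known (Nguyen et al., 2018).

Our proof makes no use of this conflict, and the hypotheses of Theorem 3.1 are satisfiable. For example, they hold for $h(\mathbf u)=\beta K^{-1/2}\sum_i|u_i-a_i|$ with any $\mathbf a\in\mathbb Z_+^K$. Moreover, if the ranks are limited to $\{1,\dots,M\}$, the proof reads $h$ only on $\{0,\dots,M+1\}^K$. It therefore also covers strongly convex objectives that are $\beta$-Lipschitz only on that box.

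Iterating the descent step gives linear convergence up to a constant.

**Corollary 3.4 (convergence guarantee).** *Let $h$ be as in Theorem 3.1, with a minimizer $\mathbf x^*$ over $\mathbb Z_+^K$. Let $0<\theta\le1$ and $\mathbf x_0\in B_\infty(\mathbf x^*,c)$, and obtain $\mathbf x_{n+1}$ by rounding $(1-\theta)\mathbf x_n+\theta\mathbf x^*$. Then, for all $n\ge0$, we have $\mathbf x_{n+1}\in B_\infty(\mathbf x_n,\theta c+\frac12)$ and*
$$h(\mathbf x_n)-h(\mathbf x^*)\le(1-\theta)^n\big(h(\mathbf x_0)-h(\mathbf x^*)\big)+\frac{\beta\sqrt K}{2\theta}.$$

### 3.2. Tightness of the Additive Term

For convex $\beta$-Lipschitz objectives, no other choice of $\mathbf y$ gives a smaller additive term in general, even when the neighborhood is large.

**Proposition 3.5 (tightness).** *Fix $K\ge1$, $\beta>0$, $c\in\mathbb Z_+$ and $0<\epsilon<\frac12$. There are a convex $\beta$-Lipschitz function $h$ with a minimizer $\mathbf x^*$ over $\mathbb Z_+^K$, a point $\mathbf x\in B_\infty(\mathbf x^*,c)$, and $\theta\in(0,1)$ such that every $\mathbf y\in B_\infty(\mathbf x,\theta c+\frac12)$ satisfies*
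$$h(\mathbf y)-h(\mathbf x^*)\ge(1-\theta)\big(h(\mathbf x)-h(\mathbf x^*)\big)+\left(\tfrac12-\epsilon\right)\beta\sqrt K.$$

## 4. Concluding Remarks

The convergence rate behind TNLS and TnALE follows from three uses of the definition of convexity and one use of Lipschitz continuity. Under these two hypotheses, the worst-case cost of discreteness in one descent step is exactly $\beta\sqrt K/2$.

**Limitation.** Like the theorem it reproves, our result fixes the graph and asserts that a good neighbor exists. That neighbor is defined through the unknown minimizer, so the number of evaluations an algorithm needs to find it is a separate question. We also make no claim that the TN-SS objectives met in practice are convex.

## References

Golovin, D., Karro, J., Kochanski, G., Lee, C., Song, X., and Zhang, Q. Gradientless descent: High-dimensional zeroth-order optimization. arXiv:1911.06317, 2019.

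Li, C., Zeng, J., Tao, Z., and Zhao, Q. Permutation search of tensor network structures via local sampling. In *ICML*, 2022. arXiv:2206.06597.

Li, C., Zeng, J., Li, C., Caiafa, C., and Zhao, Q. Alternating local enumeration (TnALE): Solving tensor network structure search with fewer evaluations. In *ICML*, 2023. arXiv:2304.12875.

Moriguchi, S., Murota, K., Tamura, A., and Tardella, F. Discrete midpoint convexity. arXiv:1708.04579, 2017.

Murota, K. and Tamura, A. Recent progress on integrally convex functions. arXiv:2211.10912, 2022.

Nguyen, L. M., Nguyen, P. H., van Dijk, M., Richtárik, P., Scheinberg, K., and Takáč, M. SGD and Hogwild! convergence without the bounded gradients assumption. In *ICML*, 2018. arXiv:1802.03801.

Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2):107–194, 2012.

Wang, M., Yu, B., Zhang, S., et al. Renormalization group guided tensor network structure search. In *AAAI*, 2026. arXiv:2512.24663.

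## Appendix A. Theoretical analysis with proofs

### A.1. Analysis of descent steps

**Proof of Theorems 3.1 and 2.4.** Each $y_i$ lies between the positive integers $x_i$ and $z_i$, so $\mathbf y\in\mathbb Z_+^K$. The bound on $\|\mathbf y-\mathbf x\|_\infty$ follows from $\mathbf q-\mathbf x=\theta(\mathbf z-\mathbf x)$ and $\|\mathbf y-\mathbf q\|_\infty\le\frac12$.

Put $\mathbf g=\Delta h(\mathbf y)$, and choose $\mathbf s\in\{\pm1\}^K$ with $g_is_i=|g_i|$ for all $i$. Convexity says that
$$\langle\mathbf g,\mathbf v-\mathbf y\rangle\le h(\mathbf v)-h(\mathbf y)\qquad\text{for all }\mathbf v\in\mathbb Z_{\ge0}^K.\tag{5}$$
Therefore
$$
\begin{aligned}
h(\mathbf y)-(1-\theta)h(\mathbf x)-\theta h(\mathbf z)
&\le\langle\mathbf g,\mathbf y-\mathbf q\rangle
&&\text{by (5) at }\mathbf x,\mathbf z\text{, with weights }1-\theta,\ \theta\\
&\le\tfrac12\langle\mathbf g,\mathbf s\rangle
&&\text{since }|y_i-q_i|\le\tfrac12\\
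&\le\tfrac12\big(h(\mathbf y+\mathbf s)-h(\mathbf y)\big)
&&\text{by (5) at }\mathbf y+\mathbf s\in\mathbb Z_{\ge0}^K\\
&\le\tfrac\beta2\sqrt K
&&\text{since }h\text{ is }\beta\text{-Lipschitz and }\|\mathbf s\|=\sqrt K.
\end{aligned}
$$
This proves (4).

Now suppose Assumption 2.3 holds. With the integer vector $\mathbf d=\mathbf v-\mathbf u$, the $\alpha$-terms in (2) sum to $\frac\alpha2\sum_i d_i(d_i-1)\ge0$, so $f$ is convex. The function $h=f_{p^*}$ is $f$ restricted to $K$ of its coordinates, and $\Delta h$ consists of the corresponding entries of $\Delta f$. Hence $h$ is convex and $\beta_1$-Lipschitz.

Take $\mathbf z=\mathbf x^*$, so that $\mathbf y\in B_\infty(\mathbf x,\theta c+\frac12)$. Subtracting $h(\mathbf x^*)$ from both sides of (4) gives (3) with the additive term $\frac{\beta_1}2\sqrt K\le\frac78K$. ∎

**Remark A.1 (zero entries).** Ranks are positive in (1). If zero entries were admitted, $\mathbf y+\mathbf s$ could leave the domain, but (3) would still hold. Indeed, the first inequality of the chain and $|g_i|=|h(\mathbf y+\mathbf e_i)-h(\mathbf y)|\le\beta_1$ give the additive term $\beta_1K/2$.

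**Proof of Corollary 3.4.** Each entry of $\mathbf x_{n+1}$ lies between the corresponding entries of $\mathbf x_n$ and $\mathbf x^*$. Hence $\|\mathbf x_n-\mathbf x^*\|_\infty\le c$ for all $n$, and Theorem 3.1 gives the claim on the radius. By (4), the gaps $\delta_n=h(\mathbf x_n)-h(\mathbf x^*)$ satisfy $\delta_{n+1}\le(1-\theta)\delta_n+\frac\beta2\sqrt K$. Iterating and using $\sum_{j=0}^{n-1}(1-\theta)^j\le1/\theta$ gives the bound. ∎

### A.2. Tightness

**Proof of Proposition 3.5.** Let $h(\mathbf u)=\beta K^{-1/2}\langle\mathbf 1,\mathbf u\rangle$. This function is convex because it is linear, and it is $\beta$-Lipschitz by the Cauchy–Schwarz inequality. Its minimizer over $\mathbb Z_+^K$ is $\mathbf x^*=\mathbf 1$.

Take $\mathbf x=(c+1)\mathbf 1$ and $\theta=1-(\frac12+\epsilon)/c$. The radius $\theta c+\frac12$ equals $c-\epsilon$, so every integer point $\mathbf y$ of the neighborhood has all entries at least $2$. Thus $h(\mathbf y)-h(\mathbf x^*)\ge\beta\sqrt K$, whereas
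$$(1-\theta)\big(h(\mathbf x)-h(\mathbf x^*)\big)=\left(\tfrac12+\epsilon\right)\beta\sqrt K.$$
Subtracting gives the claim. ∎
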